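# A Decoupled Algorithm for Non-Stationary Online Convex-Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the dynamic duality gap (D-DGap) in time-varying convex-concave games. Meng, Lei and Liu (2025) showed that one algorithm can be nearly minimax optimal against every comparator sequence while also attaining the cumulative error of the best of $d$ predictors. Their proof uses three layers of mirror descent, two of which must be solved jointly. We give a short proof of the same guarantee, under the same assumptions, through a simpler algorithm. Each round solves one saddle-point problem and multiplies $d$ weights by explicit factors. A single inequality for the total weight yields both bounds. The argument also removes the logarithmic dependence on the horizon, and it shows that using the predictors adds only a constant to the regret of the underlying learners.

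## 1 Introduction

In Online Convex Optimization (OCO; Zinkevich, 2003), a learner picks $x_t$ from a convex set $X$ and only then sees a convex loss $\ell_t$. Its dynamic regret against comparators $u_1,\dots,u_T\in X$ is

$$\text{D-Reg}(u_{1:T}):=\sum_{t=1}^T\bigl(\ell_t(x_t)-\ell_t(u_t)\bigr).$$

The ADER algorithm of Zhang et al. (2018) attains the optimal rate $O(\sqrt{(1+P_T)T})$ without knowing the path length $P_T$ of the comparators.

Online Convex-Concave Optimization (OCCO) is the two-player version. A pair $(x_t,y_t)\in X\times Y$ is chosen jointly before a convex-concave payoff $f_t$ is revealed. Performance is measured by the *dynamic duality gap*

$$\text{D-DGap}(u_{1:T},v_{1:T}):=\sum_{t=1}^T\bigl(f_t(x_t,v_t)-f_t(u_t,y_t)\bigr),\qquad (u_t,v_t)\in X\times Y.$$

Suppose that $d\le T$ predictors of $f_t$ are available, the $k$-th having cumulative error $V_T^k$. The main theorem of Meng et al. (2025, Theorem 14) provides an algorithm with

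$$\text{D-DGap}(u_{1:T},v_{1:T})\le\widetilde O\Bigl(\min\Bigl\{\min_k V_T^k,\ \sqrt{(1+\min\{P_T,C_T\})T}\Bigr\}\Bigr)\tag{1}$$

for all comparator sequences at once. Here $C_T$ is the path length of the best responses.

We prove this guarantee by simplifying the construction, and we make no claim about the iterates of the original algorithm. We keep the names of its three modules and replace the last two.

- *Adaptive Module:* Two OCO learners, such as ADER, propose a strategy pair.
- *Integration Module:* The proposal is mixed with a saddle point of one auxiliary game. The mixing coefficient is fixed before that game is solved.
- *Multi-Predictor Aggregator:* Each predictor has an unnormalized weight. The ratios of the weights define the combined predictor, and their sum is the mixing coefficient.

If $R_T$ is the sum of the dynamic regrets of the two learners, the result is

$$\text{D-DGap}(u_{1:T},v_{1:T})\le\min\Bigl\{8\min_kV_T^k+16M\log_2d,\ \ R_T+16M\Bigr\},$$

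where $M$ bounds the payoffs and predictors. This implies (1).

**Technical Challenges** Each bound in (1) is easy to obtain alone. One follows from running two copies of ADER, and the other from playing a saddle point of a good predictor. The obstacle is that comparing these two proposals need not reveal which is better. For $f_t(x,y)=xy$ on $[-1,1]^2$, the saddle point $(0,0)$ gains nothing against any other pair, however large that pair's duality gap. Meng et al. (2025) let a prediction expert respond to the mixture, while an optimistic meta-algorithm responds to the expert. This produces a coupled system in four variables.

We show that only the first of these dependencies is needed. Suppose the prediction is exact and the mixing coefficient is $W$. Then there is a number $s\ge0$ such that the mixture has duality gap at most $(1-W)s$ and gains at least $Ws$ against the Adaptive Module. We can therefore raise $W$ in proportion to the observed gap and pay for the increase out of that gain. Prediction errors are covered by lowering the weights of the predictors that made them.

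**Related Work** Zhang et al. (2022) studied the cumulative duality gap in time-varying bilinear games. Meng and Liu (2024) obtained the $V_T^k$ and $C_T$ terms of (1) for convex-concave games. Meng et al. (2025) added the $P_T$ term, and theirs is the only earlier proof of (1) that we know. Vyas and Bullins (2026) study different metrics, based on the saddle point of the cumulative payoff.

We take three ideas from Meng et al. (2025). The first is the Adaptive Module, including the losses fed to it. The second is the auxiliary game, which is their expert objective with equal mixing weights and no regularizers. The third is to measure prediction error at only nine points.

Our weight update has the form of Prod (Cesa-Bianchi et al., 2007), and bounding one weight by the total follows the excess-loss analysis of Gaillard et al. (2014). Constant regret against a designated benchmark appears in Even-Dar et al. (2008) and Sani et al. (2014). Bounding losses by keeping a wealth nonnegative is standard in coin betting (Orabona and Pál, 2016). Choosing each action to control a weighted sum of objectives goes back to Blackwell (1956); see also Lee et al. (2022). Our contribution is Lemma 4, together with the update that lets one weight vector replace both the meta-algorithm and the aggregator.

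## 2 Preliminaries

Let $X$ and $Y$ be compact convex subsets of Euclidean spaces, each containing the origin, and let $Z=X\times Y$. We write $z=(x,y)$, $\bar z=(\bar x,\bar y)$, and so on. A *payoff function* is a continuous $f:Z\to\mathbb R$ that is convex in $x$ and concave in $y$. Its *gap function* is

$$g_f(z,z'):=f(x,y')-f(x',y).$$

It is convex in $z$ and satisfies $g_f(z,z')=-g_f(z',z)$. In particular, $g_f(z,z)=0$.

We use two published results.

*Minimax theorem* (Kakutani, 1941, Theorem 3). Every payoff function $H$ has a saddle point, that is, a point $\hat z\in Z$ with $g_H(\hat z,p)\le0$ for all $p\in Z$.

*ADER* (Zhang et al., 2018, Theorem 3). Consider OCO on a compact convex set that contains the origin and has diameter at most $D$. Let the losses take values in an interval of length $c$ and have subgradients of norm at most $G$. For every such loss sequence and all comparators, with $P=\sum_{t=2}^T\|u_t-u_{t-1}\|$, the deterministic algorithm ADER satisfies

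$$\text{D-Reg}(u_{1:T})\le\frac{3G}{4}\sqrt{2T(7D^2+4DP)}+\frac{c\sqrt{2T}}{4}\bigl(1+2\ln(j+1)\bigr)=O\bigl(\sqrt{(1+P)T}\bigr),$$

where $j=\lfloor\frac12\log_2(1+\frac{4P}{7D})\rfloor+1$. This result involves one player and no predictors, and Meng et al. (2025) also use it as a black box. We call a learner *ADER-like* if it guarantees $\widetilde O(\sqrt{(1+P)T})$.

The notation $O$ hides the constants in the assumptions below. As in the original proof of (1), $\widetilde O$ also hides factors and additive terms that are polylogarithmic in $T$.

## 3 Main Results

We first state the protocol and the assumptions, and then treat the three modules in turn. The proof of (1) is complete at the end of Section 3.4. Section 3.5 summarizes the algorithm and compares it with the original.

### 3.1 Problem Formalization

Round $t$ has three stages.

- *Predictions:* The players receive payoff functions $h_t^1,\dots,h_t^d$.
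- *Actions:* They jointly choose $z_t=(x_t,y_t)\in Z$.
- *Feedback:* They observe a payoff function $f_t$, which may depend on all play so far.

**Assumption 1.** The sets $X$ and $Y$ have diameters at most $D_X$ and $D_Y$.

**Assumption 2.** Every $f_t$ and $h_t^k$ is bounded in absolute value by $M>0$. Their subgradients in $x$ and supergradients in $y$ have norms at most $G_X$ and $G_Y$.

Write $g_t=g_{f_t}$. Choose best responses $x_t'\in\arg\min_{x\in X}f_t(x,y_t)$ and $y_t'\in\arg\max_{y\in Y}f_t(x_t,y)$. The duality gap of round $t$ is

$$\gamma_t:=g_t(z_t,z_t')=\max_{p\in Z}g_t(z_t,p)\in[0,2M].$$

Consequently, all comparator sequences satisfy

$$\text{D-DGap}(u_{1:T},v_{1:T})\le\sum_{t=1}^T\gamma_t=\text{D-DGap}(x'_{1:T},y'_{1:T}).\tag{2}$$

The quantities in (1) are

$$V_T^k=\sum_{t=1}^T\max_{Z}|f_t-h_t^k|,\qquad P_T=\sum_{t=2}^T\bigl(\|u_t-u_{t-1}\|+\|v_t-v_{t-1}\|\bigr),$$

and $C_T$, which is the value of $P_T$ for the sequence $(x_t',y_t')$.

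### 3.2 Adaptive Module

Run one OCO learner on $X$ and one on $Y$. In round $t$ they propose $\bar z_t=(\bar x_t,\bar y_t)$. After $z_t$ has been played, they receive the convex losses $f_t(\cdot,y_t)$ and $-f_t(x_t,\cdot)$. Their dynamic regrets add up to

$$R_T:=\sum_{t=1}^T\bigl(f_t(\bar x_t,y_t)-f_t(u_t,y_t)\bigr)+\sum_{t=1}^T\bigl(f_t(x_t,v_t)-f_t(x_t,\bar y_t)\bigr).$$

**Proposition 3 (Performance for the Adaptive Module).** *However the pairs $z_t$ are chosen,*

$$\text{D-DGap}(u_{1:T},v_{1:T})=R_T+\sum_{t=1}^Tg_t(z_t,\bar z_t).$$

*Under Assumptions 1 and 2, two copies of ADER give $R_T\le O(\sqrt{(1+P_T)T})$.*

*Proof.* The identity follows from $g_t(z_t,\bar z_t)=f_t(x_t,\bar y_t)-f_t(\bar x_t,y_t)$. The ADER bound holds for every loss sequence, so it applies to each of the two sums in $R_T$. ∎

It remains to choose $z_t$ so that $\sum_t g_t(z_t,\bar z_t)$ stays bounded above while $\sum_t\gamma_t$ is controlled by the prediction errors.

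### 3.3 Integration Module

This module has no memory, so we omit the index $t$. Its inputs are a proposal $\bar z\in Z$, a payoff function $h$ with $|h|\le M$, and a coefficient $W\in[0,1]$. It computes

$$\begin{aligned}H(x,y)&=W\,h(x,y)+(1-W)\bigl(h(x,\bar y)+h(\bar x,y)\bigr),\\ \hat z&=\text{any saddle point of }H,\\ z&=W\hat z+(1-W)\bar z.\end{aligned}\tag{3}$$

Since $H$ is a payoff function, $\hat z$ exists. In words, $\hat x$ is a best response under $h$ to an opponent who plays $\hat y$ with probability $W$ and $\bar y$ otherwise, and symmetrically for $\hat y$.

**Lemma 4 (Performance for the Integration Module).** *Let $f$ be a payoff function and let $z'\in Z$. If $|f-h|\le e$ on the grid $\{\bar x,\hat x,x'\}\times\{\bar y,\hat y,y'\}$, then*

$$W\bigl(g_f(z,z')-4e\bigr)\le\min\bigl\{2M(1-W),\ -g_f(z,\bar z)\bigr\}.$$

*Proof.* Put $s=g_h(\bar z,\hat z)\le2M$. Written out, the saddle-point condition $g_H(\hat z,p)\le0$ reads

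$$W g_h(\hat z,p)+(1-W)\,g_h(\bar z,p)\le(1-W)s\qquad\text{for all }p\in Z.\tag{4}$$

Taking $p=\bar z$ gives $-Ws\le(1-W)s$, so $s\ge0$.

The functions $g_f$ and $g_h$ differ by at most $2e$ on pairs of points from $\{\bar z,\hat z,z'\}$. Convexity of $g_f$ in its first argument, together with (4) at $p=z'$, gives

$$g_f(z,z')\le Wg_f(\hat z,z')+(1-W)\,g_f(\bar z,z')\le(1-W)s+2e.\tag{5}$$

Convexity and $g_f(\bar z,\bar z)=0$ also give

$$g_f(z,\bar z)\le Wg_f(\hat z,\bar z)\le W(2e-s).\tag{6}$$

By (5), the left side of the claim is at most $W\bigl((1-W)s-2e\bigr)$. This is at most $2M(1-W)$ because $s\le2M$. Since $s\ge0$, it is also at most $W(s-2e)$, which is at most $-g_f(z,\bar z)$ by (6). ∎

### 3.4 Multi-Predictor Aggregator

Start from $w_1^k=1/d$ for $k=1,\dots,d$. In round $t$, set

$$W_t=\sum_{k=1}^dw_t^k,\qquad h_t=\frac1{W_t}\sum_{k=1}^dw_t^kh_t^k,\tag{7}$$

and obtain $\hat z_t$ and $z_t$ from (3) with inputs $\bar z_t,h_t,W_t$. Once $f_t$ is revealed, let $e_t^k$ be the maximum of $|f_t-h_t^k|$ on the grid $\{\bar x_t,\hat x_t,x_t'\}\times\{\bar y_t,\hat y_t,y_t'\}$. Then update

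$$w_{t+1}^k=w_t^k\bigl(1+\eta(\gamma_t-4e_t^k)\bigr),\qquad\eta=\frac1{16M}.\tag{8}$$

The weights are neither normalized nor clipped. The proof below shows that $W_t$ stays in $(0,1]$.

**Theorem 5 (D-DGap for the Full Algorithm).** *Let Assumptions 1 and 2 hold, and let $T,d\ge1$. For any learners in the Adaptive Module, the algorithm is well defined, and every comparator sequence satisfies*

$$\text{D-DGap}(u_{1:T},v_{1:T})\le\min\Bigl\{8\min_kV_T^k+16M\log_2d,\ \ R_T+16M\Bigr\}.\tag{9}$$

*With two copies of ADER,*

$$\text{D-DGap}(u_{1:T},v_{1:T})\le O\Bigl(\min\Bigl\{\min_kV_T^k+\log d,\ \sqrt{(1+\min\{P_T,C_T\})T}\Bigr\}\Bigr).\tag{10}$$

*With ADER-like learners, (10) holds with $\widetilde O$ in place of $O$. In both cases (1) follows when $d\le T$.*

*Proof.* We show by induction that all weights are positive and $W_t\le1$. This holds for $t=1$. Assume it for $t$, so that round $t$ is well defined.

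Put $a=\eta\gamma_t\in[0,\frac18]$ and $b=4\eta e_t^k\in[0,\frac12]$. By convexity of the exponential, $2^a\le1+a$ on $[0,1]$ and $4^{-b}\le1-b$ on $[0,\frac12]$. Hence

$$\frac{w_{t+1}^k}{w_t^k}=1+a-b\ge(1+a)(1-b)\ge2^{\,\eta(\gamma_t-8e_t^k)}>0.\tag{11}$$

On the grid of round $t$, the triangle inequality gives $|f_t-h_t|\le e_t:=\sum_kw_t^ke_t^k/W_t$. Summing (8) over $k$ and applying Lemma 4 with $z'=z_t'$, we obtain

$$W_{t+1}-W_t=\eta W_t(\gamma_t-4e_t)\le\min\Bigl\{\frac{1-W_t}{8},\ -\eta\,g_t(z_t,\bar z_t)\Bigr\}.\tag{12}$$

The first term of the minimum gives $W_{t+1}\le1$, which completes the induction.

Now multiply (11) over $t$ and use $\sum_te_t^k\le V_T^k$. For every $k$,

$$1\ge w_{T+1}^k\ge\frac1d\,2^{\,\eta\left(\sum_t\gamma_t-8V_T^k\right)},\qquad\text{so}\qquad\sum_{t=1}^T\gamma_t\le8V_T^k+16M\log_2d.$$

By (2), this is the first bound in (9).

Next, sum (12) over $t$, using the second term of the minimum:

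$$\sum_{t=1}^Tg_t(z_t,\bar z_t)\le\frac{W_1-W_{T+1}}{\eta}\le16M.$$

By Proposition 3, this gives the second bound in (9) and, for ADER, the bound $O(\sqrt{(1+P_T)T})$. Applying the latter to the comparators $(x_t',y_t')$ and using (2) gives $O(\sqrt{(1+C_T)T})$. This proves (10). The same step applies to ADER-like learners. ∎

### 3.5 Structure and Advantages

**Algorithm 1.** Set $w_1^k=1/d$ for all $k$. For $t=1,\dots,T$:

1. Receive the predictors and the proposal $\bar z_t$. Form $W_t$ and $h_t$ by (7).
2. Compute $\hat z_t$ by (3) and play $z_t=W_t\hat z_t+(1-W_t)\bar z_t$.
3. Observe $f_t$, compute the best responses $z_t'$, and update the weights by (8).
4. Pass $f_t(\cdot,y_t)$ and $-f_t(x_t,\cdot)$ to the two learners.

The table lists what each proof needs beyond the shared Adaptive Module.

| | Meng et al. (2025) | This paper |
|---|---|---|
| Problem solved before playing | Coupled system in strategies and weights | One saddle-point problem |
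| Learning rates | Five self-tuned sequences | One constant |
| Regularization | Two mirror maps and three clipped simplices | None |
| Analysis | Optimistic proximal lemma, expert bound, meta bound, solvability theorem and clipped Hedge bound | Lemma 4, then (11) and (12) |
| Addition to $R_T$ | $O(\sqrt{T\log T})$ | $16M$ |

The updates (3), (7) and (8) do not use the horizon and do not require smooth predictors. Separate knowledge of $M$ is also unnecessary. Subtract from each $f_t$ and $h_t^k$ its value at the origin. This preserves all gap functions, at most doubles each $V_T^k$, and permits $M=G_XD_X+G_YD_Y$, which involves only constants that ADER already uses.

We add two facts that are not needed for Theorem 5. Both are proved in Appendix A. The first shows that the additive term of order $\log d$ is unavoidable.

**Proposition 6 (D-DGap Lower Bound).** *Let $X=[-1,1]$, $Y=\{0\}$ and $T\ge\log_2d$. Against any algorithm, the environment can ensure $\min_kV_T^k=0$ while some comparator sequence has D-DGap at least $M\lfloor\log_2d\rfloor$.*

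The second concerns computation. Outside the Adaptive Module, a round consists of one convex-concave saddle-point problem, two convex programs and $O(d)$ function evaluations. Solving these problems to accuracy $1/T$ is enough.

**Proposition 7 (Inexact Solutions).** *Suppose that in each round $\hat z_t$ and $z_t'$ satisfy only*

$$\max_{p\in Z}g_{H_t}(\hat z_t,p)\le\varepsilon,\qquad g_t(z_t,z_t')\ge\max_{p\in Z}g_t(z_t,p)-\varepsilon,$$

*where $H_t$ is the auxiliary game of round $t$. If (8) is run with $\gamma_t=\max\{0,\,g_t(z_t,z_t')-\varepsilon\}$, then (9) holds with $2\varepsilon T$ added to its right side.*

## 4 Conclusion

The D-DGap guarantee of Meng et al. (2025) follows from one inequality about a mixed game and one multiplicative update. The total weight of the predictors never exceeds one, which gives the prediction-error bound. It never falls below zero, which gives the path-length bound.

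Like the original, our algorithm chooses the two strategies jointly and observes the whole payoff function. The case of one-sided feedback, raised by Meng et al. (2025), is not covered, because (8) evaluates $f_t$ at pairs in which neither coordinate was played.

## Appendix A. Supplementary Proofs

### A.1 Proof of Proposition 6

Let $n=\lfloor\log_2d\rfloor$. For each $\sigma\in\{-1,1\}^n$, include a predictor equal to $M\sigma_tx$ in rounds $t\le n$ and to zero afterwards. Repeat predictors if necessary to obtain $d$ of them.

In round $t\le n$, the environment picks a sign $\sigma_t$ with $\sigma_tx_t\ge0$ and reveals $f_t(x,y)=M\sigma_tx$. All later payoffs are zero. Assumption 2 holds with $G_X=M$, and one predictor is exact in every round. Against $u_t=-\sigma_t$, each of the first $n$ rounds contributes $M\sigma_tx_t+M\ge M$, and the remaining rounds contribute zero. ∎

### A.2 Proof of Proposition 7

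Fix a round and use the notation of Lemma 4. The right sides of (4) and (5) increase by $\varepsilon$, and (6) is unchanged. Taking $p=\bar z$ in (4) now gives $s\ge-\varepsilon$. Thus $s^+:=\max\{s,0\}$ satisfies $s^+\le\min\{2M,\,s+\varepsilon\}$.

By the modified (5), the new $\gamma$ is at most $(1-W)s^++2e$. Therefore

$$W(\gamma-4e)\le W\bigl((1-W)s^+-2e\bigr)\le\min\bigl\{2M(1-W),\ \varepsilon-g_f(z,\bar z)\bigr\}.$$

Since $\gamma_t\in[0,2M]$ still holds, the proof of Theorem 5 gives

$$\sum_{t=1}^T\gamma_t\le8V_T^k+16M\log_2d,\qquad\sum_{t=1}^Tg_t(z_t,\bar z_t)\le16M+\varepsilon T.$$

The claim follows from $\max_pg_t(z_t,p)\le\gamma_t+2\varepsilon$ and Proposition 3. ∎

## References

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

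E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72:21–37, 2008.

P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. *COLT*, 2014. arXiv:1402.2044.

S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8:457–459, 1941.

D. Lee, G. Noarov, M. Pai and A. Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. *NeurIPS*, 2022. arXiv:2108.03837.

Q. Meng, X. Lei and J. Liu. A modular algorithm for non-stationary online convex-concave optimization. arXiv:2509.07901, 2025.

Q. Meng and J. Liu. Proximal point method for online saddle point problem. arXiv:2407.04591, 2024.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.

A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

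A. Vyas and B. Bullins. Online min-max optimization: From individual regrets to cumulative saddle points. arXiv:2602.10565, 2026.

L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018. arXiv:1810.10815.

M. Zhang, P. Zhao, H. Luo and Z.-H. Zhou. No-regret learning in time-varying zero-sum games. *ICML*, 2022.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
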